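# Maximal correlation in phi-divergence copulas: A sharp lower bound, with exact values for the strict power-divergence copulas

Claude

*Autonomous unpublished manuscript*

## Abstract

Pearse and Bondell (2025) built Archimedean copulas from the convex functions that define phi divergences, under the convention $\phi(1)=\phi'(1)=0<\phi''(1)$. This paper determines how weak the dependence in such a copula can be, as measured by maximal correlation. In two dimensions, the minimum over all $\phi$ is $\rho_*=\Gamma(3/4)^2/\sqrt\pi\simeq0.8472$. We also find the minimum for any two blocks of variables in any dimension. The minima are attained by copulas arbitrarily close to independence in total variation. For the bivariate power-divergence copula with any real parameter $\lambda$, we compute the supremum of Pearson's correlation over all margins with finite variance. It equals $\rho_*$ for $\lambda\ge\lambda_c\simeq-2.26$, and an explicit ratio of gamma functions for $\lambda<\lambda_c$. For the strict copulas ($\lambda\le-1$), this supremum is also the maximal correlation. The method also gives the maximal correlation of every bivariate extreme-value copula.

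## 1 Introduction

A copula describes the dependence in a random vector separately from its margins. Archimedean copulas (Nelsen, 2006, Ch. 4) do so through one convex function, the generator. Whenever a new source of generators is found, it is useful to know which kinds of dependence it can supply and which it cannot.

Pearse and Bondell (2025) found such a source in the phi ($\phi$) divergences, and studied the resulting power-divergence (PD) copulas $C_\lambda$. Salazar (2026) has since proved their conjecture that $C_\lambda$ extends to every dimension when $\lambda\le-1$. The PD family runs between the two Fréchet–Hoeffding bounds, but it misses independence, and its upper tail-dependence coefficient is always $2-\sqrt2$. Other choices of $\phi$ were left open. It is therefore natural to ask how much nearer to independence another divergence could get.

We answer this question for the maximal correlation (Gebelein, 1941; Rényi, 1959). This coefficient vanishes only under independence, and it sets the $\rho$-mixing rate of a reversible copula-based Markov chain. Exact values are scarce. Known cases include Gaussian pairs (Lancaster, 1957), partial sums (Dembo et al., 2001) and, closest to this paper, the Marshall–Olkin copulas (Bücher and Staud, 2025).

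For Archimedean copulas, Beare (2012) proved geometric ergodicity under regular-variation conditions on the generator. By Longla and Peligrad (2012), this makes the maximal correlation less than one, but it does not give its value. From below, the tail coefficient of Pearse and Bondell (2025) gives the bound $2-\sqrt2\simeq0.586$.

We show that the best lower bound over all $\phi$-divergence copulas is $\rho_*\simeq0.8472$, and we give the sharp bound in every dimension. We then show that the PD copulas with $\lambda_c\le\lambda\le-1$ already attain $\rho_*$, so no other divergence improves on them in this respect. This follows from an exact formula, in which the maximal correlation of a strict PD copula is decided by one of its two tails.

Some of the tools are classical. The test functions for the lower bound, and the Cauchy–Schwarz step in the matching example, come from the theory of homogeneous kernels (Hardy et al., 1952, Ch. IX). The upper bound applies the test-function method for spectral gaps (Chen, 2005) to the dual kernel of Siegmund (1976). Its weight, $\sqrt{u(1-u)}$, is familiar from channel polarisation (Arıkan and Telatar, 2009). Most of the work lies in showing that this upper bound loses nothing for the strict PD copulas.

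Section 2 gives the definitions and Section 3 states the results. Section 4 draws consequences for modelling, and Section 5 discusses what remains open. All proofs are in the Supplement.

## 2 Background

### 2.1 Phi-divergence and power-divergence copulas

Let $\phi$ be a non-negative convex function on $[0,\infty)$, possibly infinite at zero, such that
$$\phi(1)=0,\qquad\phi'(1)=0,\qquad0<\phi''(1)<\infty.\tag{1}$$
Write $\phi^{[-1]}$ for the pseudoinverse of its restriction to $[0,1]$. If
$$C(u_1,\dots,u_d;\phi)\equiv\phi^{[-1]}(\phi(u_1)+\cdots+\phi(u_d))$$
is a copula, we call it a *$\phi$-divergence copula*. This is always the case for $d=2$ (Pearse and Bondell, 2025, Prop. 2.1).

The bivariate PD copula $C_\lambda$ is generated by
$$\phi_\lambda(x)\equiv\frac{x^{\lambda+1}-x+\lambda(1-x)}{\lambda(\lambda+1)},$$
with limits taken at $\lambda=-1,0$. It is *strict*, meaning $\phi_\lambda(0)=\infty$, exactly when $\lambda\le-1$. Also, $C_\lambda(u,v)$ is non-increasing in $\lambda$ (Pearse and Bondell, 2025, Thm 3.3).

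We need the following representation (McNeil and Nešlehová, 2009, Thm 3.1). If $\mathbf U$ has a $d$-variate Archimedean copula with generator $\phi$, then
$$(\phi(U_1),\dots,\phi(U_d))\overset{d}{=}R\,\mathbf S,\tag{2}$$
where $\mathbf S$ is uniform on the unit simplex and independent of $R>0$. Conversely, the survival copula of any such $R\,\mathbf S$ is Archimedean, with $\phi^{[-1]}(x)=E(1-x/R)_+^{d-1}$.

### 2.2 Maximal and monotone correlation

Let $I$ and $J$ be disjoint, non-empty sets of coordinates. Their *maximal correlation* is
$$\rho(\mathbf U_I,\mathbf U_J)\equiv\sup_{f,g}\operatorname{Corr}(f(\mathbf U_I),g(\mathbf U_J)),$$
where the supremum is over functions with finite, positive variance. For a bivariate copula $C$, we write $\rho(C)$.

Restricting $f$ and $g$ to be non-decreasing gives the concordant *monotone correlation* $\rho^\uparrow(C)\le\rho(C)$; see Kimeldorf and Sampson (1978). It is the supremum of Pearson's correlation over all finite-variance margins that can be attached to $C$. By Hoeffding's covariance identity, $C\le C'$ pointwise implies $\rho^\uparrow(C)\le\rho^\uparrow(C')$.

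## 3 Maximal correlation of phi-divergence copulas

### 3.1 A sharp lower bound in every dimension

For a positive integer $m$, define
$$c_m\equiv\frac{\Gamma(m-1/4)}{\sqrt{\Gamma(m)\,\Gamma(m-1/2)}},\qquad\rho_*\equiv c_1^2=\frac{\Gamma(3/4)^2}{\sqrt\pi}.$$

**Theorem 3.1.** *Let $d\ge2$.*

*(i) Every $d$-variate $\phi$-divergence copula satisfies $\rho(\mathbf U_I,\mathbf U_J)\ge c_{|I|}c_{|J|}$ for all disjoint, non-empty $I$ and $J$. When $d=2$, it also satisfies $\rho^\uparrow\ge\rho_*$.*

*(ii) For every $\eta>0$, there is a $d$-variate $\phi$-divergence copula within total-variation distance $\eta$ of the product copula for which $\rho(\mathbf U_I,\mathbf U_J)=c_{|I|}c_{|J|}$ for all such $I$ and $J$.*

For example, two disjoint pairs of variables always have maximal correlation at least $c_2^2=9\rho_*/8\simeq0.953$.

### 3.2 An upper bound for stochastically increasing copulas

Put $G(u)\equiv\sqrt{u(1-u)}$. The correlation between the indicators of $\{U_1\le u\}$ and $\{U_2\le v\}$ is
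$$r(u,v)\equiv\frac{C(u,v)-uv}{G(u)G(v)}.$$
Define
$$K_1(C)\equiv\sup_{0<u<1}\frac14\int_0^1\frac{r(u,v)}{v(1-v)}\,dv,\qquad K_2(C)\equiv\sup_{0<v<1}\frac14\int_0^1\frac{r(u,v)}{u(1-u)}\,du.$$

**Proposition 3.1.** *If a bivariate copula $C$ is concave in each argument, then $\rho(C)\le\sqrt{K_1(C)K_2(C)}$.*

The bound uses values of $C$ and none of its derivatives. This suits the PD copulas, which are defined implicitly.

### 3.3 Exact values for the PD copulas

For $\theta>0$, define
$$\rho_L(\theta)\equiv\frac{\Gamma(1+1/(2\theta))^2}{\Gamma(1+1/\theta)}.$$
This function is strictly increasing, and it equals $\rho_*$ at a unique $\theta_c\in(5/4,13/10]$; see Supplement S2. Let $\lambda_c\equiv-1-\theta_c\simeq-2.26$.

**Theorem 3.2.** *For every $\lambda\in(-\infty,\infty)$,*
$$\rho^\uparrow(C_\lambda)=\begin{cases}\rho_*&\lambda\ge\lambda_c,\\ \rho_L(-\lambda-1)&\lambda<\lambda_c.\end{cases}$$
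*If $\lambda\le-1$, then also $\rho(C_\lambda)=\rho^\uparrow(C_\lambda)$.*

The first value comes from the upper tail and the second from the lower tail. As $\lambda$ increases from $\lambda_c$, Kendall's tau falls towards $-1$, while the supremum of Pearson's correlation does not move.

Since $\rho_L(\theta)\to1$ as $\theta\to\infty$, the strict PD copulas realise every maximal correlation in $[\rho_*,1)$. By Theorem 3.1, these are all the values below one that a bivariate $\phi$-divergence copula can have.

### 3.4 Other phi divergences

Many familiar divergences lie exactly on the lower bound for $\rho^\uparrow$.

**Proposition 3.2.** *Suppose that $\phi$ satisfies (1), is twice continuously differentiable on $(0,1]$, and has $x^{13/4}\phi''(x)$ non-decreasing there. Then its bivariate copula has $\rho^\uparrow=\rho_*$.*

This covers the Jensen–Shannon, Jeffreys and Le Cam divergences, for which $\phi''(x)$ is proportional to $\{x(1+x)\}^{-1}$, $x^{-1}+x^{-2}$ and $(1+x)^{-3}$, respectively. It also covers their positive linear combinations.

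### 3.5 Extreme-value copulas

Pearse and Bondell (2025) used extreme-value copulas as benchmarks. These have the form
$$C(u,v)=uv\exp\{\Lambda(-\log u,-\log v)\}.$$
The upper tail function $\Lambda$ is homogeneous of degree one, is non-decreasing in each argument, and satisfies $0\le\Lambda(x,y)\le\min(x,y)$. Proposition 3.1 is exact for these copulas too.

**Proposition 3.3.** *Every bivariate extreme-value copula satisfies*
$$\rho(C)=\rho^\uparrow(C)=\frac14\int_0^\infty\Lambda(1,x)\,x^{-3/2}\,dx.$$

Taking $\Lambda(x,y)=\min(\alpha x,\beta y)$ recovers the Marshall–Olkin value $\sqrt{\alpha\beta}$ of Bücher and Staud (2025). The Galambos copula with parameter $\theta$ has $\rho=\rho_L(\theta)$.

## 4 Consequences for time series and insurance

Consider a stationary Markov chain with uniform margins, whose consecutive pairs have an Archimedean copula $C$. Its transition operator is self-adjoint, so its maximal correlation at lag $k$ is $\rho(C)^k$. By Theorem 3.1, no $\phi$-divergence copula gives faster decay than $\rho_*^k$. Theorem 3.2 gives the exact rate for every strict PD copula.

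For the Danish fire insurance data, Pearse and Bondell (2025) estimated $\hat\lambda=-0.647$. Under this copula, any two losses with finite standard deviations $\sigma_1$ and $\sigma_2$ satisfy
$$\operatorname{Var}(X_1+X_2)\le\sigma_1^2+\sigma_2^2+2\rho_*\sigma_1\sigma_2.$$
The constant $\rho_*\simeq0.847$ is sharp, and fitting another $\phi$-divergence copula cannot reduce it. The corresponding constants for their fitted Galambos and Gaussian copulas are $\rho_L(0.841)\simeq0.728$ and $0.537$. These figures describe the fitted copulas over all finite-variance margins, and are not estimates of the correlation in the data.

## 5 Discussion and conclusion

The quadratic minimum in (1) forces strong dependence, and Theorem 3.1 gives the exact amount in every dimension. In two dimensions, an interval of PD copulas attains the minimum. An Archimedean copula with smaller maximal correlation must therefore come from a generator outside (1).

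For $\lambda>-1$, we have determined $\rho^\uparrow(C_\lambda)$ but have only bounded $\rho(C_\lambda)$ from below. The two must eventually differ: as $\lambda\to\infty$, $C_\lambda$ tends to the Fréchet–Hoeffding lower bound, so $\rho(C_\lambda)\to1$. Where they separate remains open, as does whether PD copulas attain the bounds for larger blocks.

# Supplementary information

Section S1 contains the lemma behind the Archimedean lower bounds. Section S2 establishes pointwise inequalities for the PD copulas. Section S3 proves the results of Section 3.

## S1 Powers of the generator

For $p>-1/2$, put $\kappa_m(p)\equiv\Gamma(m+p)/\sqrt{\Gamma(m)\Gamma(m+2p)}$.

**Lemma S1.** *Let $\mathbf U$ have an Archimedean copula with generator $\phi$, and let $p_0>-1/2$ be non-zero. Suppose that $\int_0^1\phi^{2p}$ is finite for $p$ strictly between $0$ and $p_0$, and infinite for $p=p_0$. Then, as $p\to p_0$ within that range,*
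$$\operatorname{Corr}\Big(\big\{\textstyle\sum_{i\in I}\phi(U_i)\big\}^p,\ \big\{\sum_{i\in J}\phi(U_i)\big\}^p\Big)\to\kappa_{|I|}(p_0)\,\kappa_{|J|}(p_0).$$

*Proof.* By (2), the two sums are jointly distributed as $(RS_I,RS_J)$, where $S_I\equiv\sum_{i\in I}S_i$. We have $\int_0^1\phi^{2p}=E(R^{2p})E(S_1^{2p})$, and the second factor stays bounded away from zero and infinity. Hence $E(R^{2p})\to\infty$ by Fatou's lemma, while $E(R^p)$ stays bounded. The means are therefore negligible, and the correlation tends to
$$\frac{E\{(S_IS_J)^{p_0}\}}{\{E(S_I^{2p_0})\,E(S_J^{2p_0})\}^{1/2}}=\kappa_{|I|}(p_0)\,\kappa_{|J|}(p_0).\tag{S1}$$
The equality is the moment formula for the Dirichlet distribution. ∎

## S2 Inequalities for the PD copulas

### S2.1 The two tail profiles

For $q\in(0,1]$ and $\theta>0$, define
$$s=s(q)\equiv\frac{\sqrt{1+q^2}-1}{q},\qquad t_\theta=t_\theta(q)\equiv1-(1+q^\theta)^{-1/\theta}.$$
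Then
$$0<s\le\sqrt2-1,\qquad q=\frac{2s}{1-s^2},\qquad(\sqrt2-1)q\le s\le q/2,$$
and $t_\theta$ is strictly decreasing in $\theta$.

Write $\langle h\rangle\equiv\frac12\int_0^1h(q)q^{-1/2}\,dq$. The substitution $q\mapsto1/q$, followed in the first line by two integrations by parts, gives
$$\begin{aligned}1-\langle s\rangle&=\frac14\int_0^\infty\frac{1+q-\sqrt{1+q^2}}{q^{3/2}}\,dq=\int_0^\infty\frac{q^{1/2}\,dq}{(1+q^2)^{3/2}}=\rho_*,\\ 1-\langle t_\theta\rangle&=\frac14\int_0^\infty\frac{q^{-1/2}\,dq}{(1+q^\theta)^{1/\theta}}=\rho_L(\theta).\end{aligned}\tag{S2}$$
In particular, $\rho_L$ is strictly increasing. We have $\rho_L(5/4)=\Gamma(1.4)^2/\Gamma(1.8)=0.845\ldots<\rho_*$, and the next lemma gives $\rho_L(13/10)\ge\rho_*$. This locates $\theta_c$.

**Lemma S2.** *(i) If $\theta\ge13/10$, then $t_\theta\le s$. (ii) If $\theta\ge5/4$, then $t_\theta\le1.06\,s$.*

*Proof.* (i) The claim is equivalent to
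$$k(s)\equiv(1-s)^\theta+\Big(\frac{2s}{1+s}\Big)^\theta\le1,\qquad0\le s\le\sqrt2-1.$$
It holds at the endpoints, because $k(0)=1$ and $2(2-\sqrt2)^{1.3}<1$. The derivative $k'$ has the sign of
$$\ell(s)\equiv\theta\log2+(\theta-1)\log\frac{s}{1-s}-(\theta+1)\log(1+s).$$
In turn, $\ell'$ has the sign of $(\theta-1)-(\theta+1)s(1-s)/(1+s)$, which is decreasing on this interval. Thus $\ell$ rises from $-\infty$, possibly falls afterwards, and ends at $\ell(\sqrt2-1)=0$. It can change sign only from negative to positive, so $k$ is largest at an endpoint.

(ii) It suffices to take $\theta=5/4$ and show that $(1-y)^{-\theta}-1\ge q^\theta$ for $y=1.06s$. The inequalities $\sinh(\theta x)\ge\theta\sinh x$, for $x\ge0$, and $1-y\le(1-s)^{1.06}$ give
$$(1-y)^{-\theta}-1\ge\theta y(1-y)^{-(\theta+1)/2}\ge1.325\,s\,(1-s)^{-1.1925}.$$
It is therefore enough that
$$\{2^{5/4}s^{1/4}(1+s)^{-5/4}\}\,(1-s)^{-0.0575}\le1.325.$$
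The first factor is largest at $s=1/4$, where it is below $1.273$. The second is below $1.032$. Their product is below $1.314$. ∎

### S2.2 Interpolation between the tails

Let $\theta\ge1$, $\gamma\equiv\theta+1$ and $\lambda=-\gamma$. For $0<v\le u<1$, put
$$a\equiv\frac{1-u}{u},\qquad b\equiv\frac{1-v}{v},\qquad q\equiv\frac ab,\qquad z\equiv1-u,\qquad j\equiv\frac uv=1+(q^{-1}-1)z.$$
Define $\delta(q,b)\ge0$ by
$$C_\lambda(u,v)=v\{1-z\,\delta(q,b)\},$$
and set $\delta(q,0)\equiv s(q)$ and $\delta(q,\infty)\equiv t_\theta(q)$. For fixed $q$, the variable $z$ increases from $0$ to $1$ as $b$ increases from $0$ to $\infty$.

The generator is proportional to $N(x)\equiv x^{-\theta}-1-\theta(1-x)$, which satisfies
$$N(vx)-N(v)=v^{-\theta}\{N(x)+\theta(1-x)(1-v^\gamma)\}.$$
For $y\in(0,1)$, we have $\delta\ge y$ if and only if $N(v(1-zy))-N(v)\le N(u)$. After multiplication by $u^\theta$, this reads
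$$j^\theta\{N(1-zy)+\theta zy(1-v^\gamma)\}\le1-u^\theta(1+\theta z).\tag{S3}$$

Write $N(1-x)=\frac12\theta\gamma x^2H(x)$. The power series of $H$ has constant term $1$, and the ratios of its successive coefficients are $(\theta+n+2)/(n+3)$ for $n\ge0$. Dividing (S3) by $\frac12\theta\gamma z^2$ shows that $\delta\ge y$ if and only if
$$F(z)\equiv y^2j^\theta H(zy)+\frac{2y}{q}\,\frac{M(z)}{j}-P(z)\le0,\tag{S4}$$
where
$$M(z)\equiv\int_0^1\{1+(x/q-1)z\}^\theta\,dx,\qquad P(z)\equiv2\int_0^1x(1-zx)^{\theta-1}\,dx.$$
The equivalence also holds at the endpoints. At $z=0$, (S4) becomes $y^2+2y/q\le1$, that is, $y\le s$. At $z=1$, it becomes $(1-y)^{-\theta}-1\le q^\theta$, that is, $y\le t_\theta$.

**Lemma S3.** *(i) If $1\le\theta\le2$, then $\{b\in[0,\infty]:\delta(q,b)\ge y\}$ is an interval, possibly empty, for each $q\in(0,1]$ and $y\in(0,1)$. (ii) If $\theta\ge13/10$, then $\delta(q,b)\ge t_\theta(q)$ for all $q$ and $b$.*

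*Proof.* (i) The first term of $F$ is a product of positive, non-decreasing, convex functions of $z$, so it is non-decreasing and convex. The same two properties hold for $-P$, because $0\le\theta-1\le1$.

Put $W\equiv M/j$. Since $M$ is convex and $j$ is affine, $(j^2W')'=jM''\ge0$. Thus $W$ is non-increasing up to some $z_0\in[0,1]$ and non-decreasing afterwards. Before $z_0$, we have $jW''=M''-2j'W'\ge0$.

It follows that $F$ is convex on $[0,z_0]$ and non-decreasing on $[z_0,1]$. Hence $\{F\le0\}$ is an interval.

(ii) For $\theta\le2$, apply (i) with $y=t_\theta$. By Lemma S2(i), the interval contains both $0$ and $\infty$.

For $\theta\ge2$, we verify (S3) at $y=t_\theta$. We have
$$N(1-zy)\le z^2N(1-y),\qquad z\le1-v^\gamma,\qquad N(1-y)+\theta y=q^\theta,\qquad qj=\frac{z}{1-v}\le1.$$
The left side of (S3) is therefore at most
$$(qj)^\theta z(1-v^\gamma)\le z^2\,\frac{1-v^\gamma}{1-v}\le z(1-u^\gamma),$$
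where the last step uses $v\le u$ and the convexity of $x^\gamma$. Finally, the inequality $z(1-u^\gamma)\le1-u^\theta(1+\theta z)$ rearranges to
$$1+(\theta-1)z+z^2\le(1-z)^{-(\theta-1)}.$$
This follows from the binomial series when $\theta\ge2$. ∎

### S2.3 An estimate near the transition

Near $\theta_c$, the profiles $s$ and $t_\theta$ cross, and we need a quantitative gain away from the tails.

**Lemma S4.** *If $1\le\theta\le13/10$ and $a\le1\le b\le8$, then $\delta(q,b)\ge1.06\,s(q)$.*

*Proof.* By the ordering of the PD family, it suffices to take $\theta=1.3$. Put $y=1.06s$ and divide (S4) by $u^{\theta-1}$. The claim becomes
$$y^2\,\frac{(1+b)^{1.3}}{1+a}\,H(zy)+1.06\,(1-s^2)A(b)\le B(a),\tag{S5}$$
where
$$A(b)\equiv\frac1{1+b}\int_0^1(1+bx)^{1.3}\,dx=\frac{(1+b)^{2.3}-1}{2.3\,b(1+b)},\qquad B(a)\equiv2\int_0^1x\{1+a(1-x)\}^{0.3}\,dx.$$

The function $B$ is concave, with $B(0)=1$ and $B(1)=2(2^{2.3}-3.3)/2.99>1.08$. Hence $B(a)\ge1+0.08a$.

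For the first term of (S5), we use three facts:

- $H(x)\le(1-1.1x)^{-1}$ and $z\le1/2$, so $H(zy)\le(1-0.583s)^{-1}$.
- $(1+b)^{1.3}\le2.463\,b$ on $[1,8]$, by convexity and a check at the endpoints.
- $sb/(1+a)=z(1-s^2)/2$.

The first term is thus at most
$$1.384\,sz\,\frac{1-s^2}{1-0.583s}\le1.53\,sz.$$
Here we used $1-s^2\le1.104(1-0.583s)$, which holds because the corresponding quadratic has negative discriminant.

The function $A$ is a convex function divided by a positive affine one, so its maximum on any interval is at an endpoint. Direct evaluation gives $A(1)<0.854$, $A(4)<0.860$ and $A(8)<0.940$.

If $1\le b\le4$, then $1.06A(b)\le0.912$. Maximising over $s$ and using $z^2\le a/4$, we bound the left side of (S5) by
$$0.912(1-s^2)+1.53sz\le0.912+0.642z^2\le0.912+0.161a\le1+0.08a.$$

If $4\le b\le8$, then $1.06A(b)\le1$ and $s\le a/8\le z/4$. The left side is at most
$$1+s(1.53z-s)\le1+\frac a8\Big(\frac{1.53a}{1+a}-\frac a8\Big)\le1+0.08a,$$
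since the bracket is increasing on $[0,1]$ and equals $0.64$ at $a=1$. ∎

## S3 Proofs of the main results

**Proof of Theorem 3.1.** (i) By (1), $\phi(1-x)\sim\phi''(1)x^2/2$ as $x\downarrow0$. Lemma S1 therefore applies with $p_0=-1/4$, and $\kappa_m(-1/4)=c_m$. The function $\phi^p$ is increasing on $(0,1)$ for $p<0$, which gives the statement about $\rho^\uparrow$.

(ii) *Construction.* Write $|x|$ for the sum of the coordinates of $x$. Let $\mu$ be the image under $(r,\mathbf S)\mapsto r\mathbf S$ of the product of $dr/(2\sqrt r)$ on $(0,\infty)$ and the uniform law on the simplex. Its density is proportional to $|x|^{1/2-d}$, and $\mu\{|x|\le1\}=1$. Let $Q_0$ be the law of $d$ independent standard exponential variables, and put
$$Q\equiv\varepsilon\,\mu|_{\{|x|\le1\}}+(1-\varepsilon)Q_0,\qquad0<\varepsilon<1.$$

The law $Q$ has the form (2), so its survival copula is Archimedean. Its inverse generator $\psi$ is strictly decreasing, and for $x\le1$,
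$$\psi(x)=\varepsilon\int_x^1(1-x/r)^{d-1}\frac{dr}{2\sqrt r}+(1-\varepsilon)e^{-x}.$$
The integral is a polynomial in $\sqrt x$ with constant term $1$. Its linear coefficient is negative, because the integral is at most $1-\sqrt x$. Thus, near $1$, $\phi\equiv\psi^{-1}$ is the square of an analytic function with a simple zero at $1$. Extending $\phi$ by $\phi''(1)(x-1)^2/2$ for $x>1$ gives a convex function that satisfies (1).

The law $Q$ is within total-variation distance $\varepsilon$ of $Q_0$, and so within $(d+1)\varepsilon$ of the product of its own margins. The coordinatewise bijection $\psi$ preserves total variation and maximal correlation. It remains to bound the maximal correlation under $Q$ for small $\varepsilon$.

*A homogeneous inequality.* Under $\mu$, write $x_I=rS_I\omega_I$ and $x_J=rS_J\omega_J$. The directions $\omega_I$ and $\omega_J$ are independent of $(S_I,S_J)$. For a function $f$ of $x_I$,
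$$\int_0^\infty f(rS_I\omega_I)^2\frac{dr}{2\sqrt r}=S_I^{-1/2}\int_0^\infty f(r\omega_I)^2\frac{dr}{2\sqrt r},$$
and similarly for a function $g$ of $x_J$. Apply the Cauchy–Schwarz inequality first in $r$ and then in the directions. By (S1),
$$\int|fg|\,d\mu\le c\,\Big(\int f^2d\mu\int g^2d\mu\Big)^{1/2},\qquad c\equiv c_{|I|}c_{|J|}\le1.\tag{S6}$$

*Transfer to $Q$.* The $x_I$-margin of $\mu|_{\{|x|>1\}}$ has a bounded density, because $\max(1,|w|)^{1/2-d}$ is integrable over $w\in[0,\infty)^{d-|I|}$. The $x_I$-margin of $Q_0$ has density at least $e^{-1}$ on $\{|x_I|\le1\}$. Hence, for all small $\varepsilon$ and all $I$ and $f$,
$$\varepsilon\int_{|x_I|\le1}f^2\,d\mu\le E_Q(f^2).$$
Applying (S6) to $f\,1\{|x_I|\le1\}$ and $g\,1\{|x_J|\le1\}$ now gives
$$|E_Q(fg)-(1-\varepsilon)E_{Q_0}(f)E_{Q_0}(g)|\le c\,\{E_Q(f^2)E_Q(g^2)\}^{1/2}.$$

Let $f$ and $g$ have mean zero and variance one under $Q$, and put $m\equiv E_{Q_0}(f)$. The last inequality, applied to $f-m$ and $g-m$, yields $E_Q(fg)+m^2\le c(1+m^2)$. Therefore $E_Q(fg)\le c$, and part (i) gives equality of the maximal correlation with $c$. ∎

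**Proof of Proposition 3.1.** Let $L^2_0$ be the space of mean-zero functions in $L^2(0,1)$. Define $Tf(u)\equiv E\{f(U_2)\mid U_1=u\}$ on this space, so that $\rho(C)=\|T\|$. Put
$$\|f\|_*\equiv\sup_{0<u<1}\frac{|\int_0^uf|}{G(u)}.$$
The Cauchy–Schwarz inequality gives $\|f\|_*\le\|f\|_2$.

By concavity, $\nu_u\equiv-d\{\partial_2C(u,\cdot)\}$ is a finite positive measure on $(0,1)$. Integration by parts gives
$$\Big|\int_0^uTf\Big|=\Big|\int_0^1f(v)\,\partial_2C(u,v)\,dv\Big|=\Big|\int\Big(\int_0^wf\Big)\,d\nu_u(w)\Big|\le\|f\|_*\int G\,d\nu_u.$$
Both $v\mapsto C(u,v)-uv$ and $G$ are concave and vanish at $0$ and $1$, and $-G''=1/(4G^3)$. Thus
$$C(u,v)-uv=\int\{\min(v,w)-vw\}\,d\nu_u(w),\qquad G(w)=\int_0^1\frac{\min(v,w)-vw}{4G(v)^3}\,dv.$$
Tonelli's theorem now gives
$$\int G\,d\nu_u=\int_0^1\frac{C(u,v)-uv}{4G(v)^3}\,dv\le K_1G(u).$$
Hence $\|Tf\|_*\le K_1\|f\|_*$. In the same way, $\|T^*f\|_*\le K_2\|f\|_*$.

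Let $f\in L_0^2$ be a step function with $\|f\|_2=1$. There is a finite $D_f$ such that $|\int fh|\le D_f\|h\|_*$ for all $h\in L^2_0$. Jensen's inequality for the spectral measure of $T^*T$ gives
$$\|Tf\|_2^{2n}\le\int f\,(T^*T)^nf\le D_f(K_1K_2)^n.$$
Taking $n$-th roots and letting $n\to\infty$ yields $\|Tf\|_2^2\le K_1K_2$. Mean-zero step functions are dense in $L_0^2$, which completes the proof. ∎

**Proof of Theorem 3.2.** *Lower bound.* Theorem 3.1 gives $\rho^\uparrow(C_\lambda)\ge\rho_*$. If $\theta=-\lambda-1>0$, then $\phi_\lambda(u)$ is of exact order $u^{-\theta}$ near zero. Lemma S1 applies with $p_0=1/(2\theta)$. Using the increasing functions $-\phi_\lambda^p$, we obtain $\rho^\uparrow(C_\lambda)\ge\kappa_1(p_0)^2=\rho_L(\theta)$.

*Concavity.* Let $\lambda=-\gamma\le-1$ and $w=C_\lambda(u,v)>0$. Then $\partial_2C_\lambda=\phi_\lambda'(v)/\phi_\lambda'(w)$, and
$$\frac{\partial}{\partial v}\log\partial_2C_\lambda=\phi_\lambda'(v)\{h(v)-h(w)\},\qquad h(x)\equiv\frac{\phi_\lambda''(x)}{\phi_\lambda'(x)^2}=\frac{\gamma^2x^{\gamma-1}}{(1-x^\gamma)^2}.$$
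This derivative is non-positive, because $h$ is increasing and $w\le v$. By symmetry and Proposition 3.1, $\rho(C_\lambda)\le K_1(C_\lambda)$.

*Reduction to two averages.* We next show that
$$K_1(C_\lambda)\le\max\{\rho_*,\rho_L(\theta)\}\qquad\text{for }\theta\ge5/4.\tag{S7}$$
In the notation of Section S2.2, $r=\sqrt q\,(1-\delta)$. Fix the first argument $u$ of $r$ and put $o\equiv(1-u)/u$. Split the integral defining $K_1$ at $v=u$, using the symmetry of $C_\lambda$ when $v>u$. On each part, $|dv|/\{v(1-v)\}=|dq|/q$. Therefore
$$\frac14\int_0^1\frac{r(u,v)}{v(1-v)}\,dv=1-\frac12\langle\delta(q,o)\rangle-\frac12\langle\delta(q,o/q)\rangle.$$
By (S2), it suffices to show that both averages are at least $\min\{\langle s\rangle,\langle t_\theta\rangle\}$. For $\theta\ge13/10$, this follows from Lemma S3(ii).

*The range $5/4\le\theta\le13/10$.* Lemmas S4 and S2(ii) give $\delta(q,1)\ge1.06s\ge\max(s,t_\theta)$ for every $q$. By Lemma S3(i),
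$$\delta(q,b)\ge s\quad(b\le1),\qquad\delta(q,b)\ge t_\theta\quad(b\ge1).$$
This handles the first average for all $o$, and the second for $o\ge1$.

For $o<1$, Lemma S4 with $a=o$ completes the bounds
$$\delta(q,o/q)\ge\begin{cases}s&o\le q\le1,\\1.06\,s&o/8\le q<o,\\0&0<q<o/8.\end{cases}$$
Since $0.414q\le s\le q/2$, it follows that
$$\langle\delta(q,o/q)\rangle-\langle s\rangle\ge\frac{o^{3/2}}3\Big\{0.06\times0.414\,(1-8^{-3/2})-\tfrac12\,8^{-3/2}\Big\}.$$
The first term in braces exceeds $0.0237$ and the second is below $0.0221$. This proves (S7), and hence the theorem for $\lambda\le-9/4$.

*The remaining parameters.* Since $\rho_L(5/4)<\rho_*$, we have $K_1(C_{-9/4})\le\rho_*$ and $\rho^\uparrow(C_{-9/4})=\rho_*$. For $\lambda>-9/4$, the ordering $C_\lambda\le C_{-9/4}$ gives $\rho^\uparrow(C_\lambda)\le\rho_*$. If also $\lambda\le-1$, it gives $\rho(C_\lambda)\le K_1(C_\lambda)\le K_1(C_{-9/4})\le\rho_*$. ∎

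**Proof of Proposition 3.2.** We have $\phi_{-9/4}''(x)=x^{-13/4}$. The ratio
$$\frac{\phi'(x)}{\phi_{-9/4}'(x)}=\frac{\int_x^1\phi''(w)\,dw}{\int_x^1w^{-13/4}\,dw}$$
is a weighted average over $[x,1]$ of the non-decreasing function $w^{13/4}\phi''(w)$, so it is non-decreasing in $x$. A non-decreasing ratio of generator derivatives implies $C(\cdot,\cdot;\phi)\le C_{-9/4}$ (Nelsen, 2006, Cor. 4.4.6). Theorem 3.2 gives $\rho^\uparrow\le\rho_*$, and Theorem 3.1 gives the reverse inequality. ∎

**Proof of Proposition 3.3.** Denote the stated integral expression by $\rho_\Lambda$.

*Upper bound.* Put $L\equiv\Lambda(x,y)\le\min(x,y)$. If $L>0$, then $e^x-1\ge x(e^L-1)/L$, and likewise for $y$. Monotonicity and homogeneity give
$$e^L-1\le\Lambda(e^x-1,e^y-1),$$
which is trivial if $L=0$. With $a=(1-u)/u$ and $b=(1-v)/v$, this says that $r(u,v)\le\Lambda(a,b)/\sqrt{ab}$. Integrating against $db/b$ and $da/a$ gives $K_1,K_2\le\rho_\Lambda$. Bivariate extreme-value copulas are concave in each argument (Garralda-Guillem, 2000), so Proposition 3.1 gives $\rho\le\rho_\Lambda$.

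*Lower bound.* Let $\bar C$ be the copula of $(1-U_1,1-U_2)$, so that $\bar C(x,wx)/x\to\Lambda(1,w)$ as $x\downarrow0$. Take $f(u)=(1-u)^{-p}$ and let $p\uparrow1/2$. Then $(1-2p)\operatorname{Var}f(U_1)\to1$. By Hoeffding's identity,
$$(1-2p)\operatorname{Cov}(f(U_1),f(U_2))=p^2\int_0^\infty w^{-p-1}\int_0^{\min(1,1/w)}\frac{\bar C(x,wx)}{x}\,(1-2p)x^{-2p}\,dx\,dw+o(1).$$
The probability density $(1-2p)x^{-2p}$ on $(0,1)$ concentrates at zero, so the inner integral tends to $\Lambda(1,w)$. Fatou's lemma gives $\rho^\uparrow\ge\rho_\Lambda$. ∎
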